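\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Deciding When Extra Arguments over Unary Function Symbols Preserve Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fu and Komendantskaya make a logic program productive by giving it an extra argument that records the proof. They observe that this leaves SLD-resolution unchanged, whereas adding a counter may not. We ask whether one can decide, for a given scheme of extra arguments, that it leaves the resolution of every program unchanged. We work with finite terms, and with extra arguments that share no variables with the original ones. The problem is decidable if their function symbols have arity at most one, and undecidable over every other signature. The algorithm reduces the unifiability of all proof skeletons to an integrality question about weighted tree automata. As consequences, we prove the conjecture of Deransart and Smaus that type unifiability is undecidable, and we show that inclusion of a multiple context-free language in a Dyck language is decidable for any number of bracket pairs.
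\end{abstract}

\section{Introduction}

A logic program is often instrumented by giving its predicates extra arguments. Unification fills them in during a derivation, so that they report its depth, its length or its history. But unification may also fail on them, and then the instrumented program no longer behaves like the original one.

\begin{example}\label{ex:three}
Fu and Komendantskaya \cite[\S 4.3]{FK15} consider the program
\[
\kappa_1:\ \Rightarrow P(\mathrm{Int})\qquad
\kappa_2:\ P(x),P(\mathrm{List}(x))\Rightarrow P(\mathrm{List}(x)).
\]
Here are three ways to instrument it. We display only the extra arguments.
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\Delta_r: & \kappa_1:\ \Rightarrow P(c_{\kappa_1}) &
\kappa_2:\ P(y_1),P(y_2)\Rightarrow P(f_{\kappa_2}(y_1,y_2))\\
\Delta_c: & \kappa_1:\ \Rightarrow P(0) &
\kappa_2:\ P(y),P(y)\Rightarrow P(s(y))\\
\Delta_w: & \kappa_1:\ \Rightarrow P(a(y),y) &
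\kappa_2:\ P(y_0,y_1),P(y_1,y_2)\Rightarrow P(b(y_0),y_2)
\end{array}
\]
The first is their \emph{realizability transformation}, which records the proof term and preserves derivations. The second is the folklore counter, which they show can turn a diverging derivation into a failing one. The third writes the proof term in prefix notation. Like the counter, it uses unary symbols and shares a variable between premises. Yet it never causes a failure.
\end{example}

Following \cite{FK15}, we call such a scheme a \emph{measurement}. We say that it is \emph{transparent} if it preserves the derivations of every program to which it can be attached. The comparison in \cite{FK15} treats two measurements by hand, and suggests a general question: \emph{can transparency be decided?}

In Section~\ref{sec:meas} we restate the question in the Horn-formulas-as-types view of \cite{FK15,FK17}. A measurement is itself a program, and it is transparent exactly when all its proof skeletons are typable. Sections~\ref{sec:binary} and~\ref{sec:monadic} then give the answer for every signature. One function symbol of arity at least two makes transparency undecidable (Theorem~\ref{thm:undec}). If all function symbols have arity at most one, it is decidable (Theorem~\ref{thm:main}).

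The second theorem is our main result. It puts no restriction on the number of arguments, the number of premises, or the sharing of variables. Such programs can simulate machines with several stacks, so it is undecidable whether \emph{some} complete proof is typable. We decide whether \emph{all} are. To do so, we read terms as numerals, so that a clash produces a fraction. We then use a determinant identity to move any counterexample into a tree with few long branches, where the problem becomes one about words.

Undecidability is known for neighbouring problems, such as redundancy of arguments \cite{LS96} and non-failure \cite{DLH97}. The closest notion is \emph{type unifiability}, introduced by Deransart and Smaus \cite{DS01} for typed logic programs. They give sufficient conditions for it and conjecture that it is undecidable. In Section~\ref{sec:app} we prove this conjecture, and show that the property is decidable when type constructors have arity at most one.

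The main theorem also applies to the problem of deciding whether all words of a language are well bracketed. This is decidable for context-free languages \cite{BB02}. Maneth and Seidl \cite{MS18} solved it for the outputs of monadic second-order (MSO) tree-to-string transductions, that is, for multiple context-free languages, with one pair of brackets. Several pairs have been handled for a class of two-copy transducers \cite{LLS20} and for context-bounded multi-pushdown systems \cite{BGMTZ23}. We obtain decidability for all multiple context-free languages and any number of pairs (Corollary~\ref{cor:dyck}). We know of no earlier procedure for this case.

\section{Measurements and Their Proof Terms}\label{sec:meas}

A \emph{program} is a finite set of Horn formulas $\kappa:B_1,\dots,B_m\Rightarrow C$ with distinct labels. We call them clauses and omit their universal quantifiers. Terms are finite, so unification includes the occurs check. As in \cite{FK15}, \emph{LP-Unif} is SLD-resolution with a free choice of the atom and the clause at each step.

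\begin{definition}[Skeletons]
A \emph{skeleton} for a predicate $P$ is either a hole $\Box$, or a tree $\kappa\,\tau_1\cdots\tau_m$, where $\kappa:B_1,\dots,B_m\Rightarrow C$ is a clause, $C$ has predicate $P$, and each $\tau_i$ is a skeleton for the predicate of $B_i$.

Give each node of a skeleton $\tau$, other than a hole, its own renamed copy of its clause. The system $E(\tau)$ equates the arguments of the $i$-th premise at each node with those of the head at its $i$-th child, unless that child is a hole. We call $\tau$ \emph{typable} if $E(\tau)$ has a unifier.
\end{definition}

Skeletons are standard \cite{DM93}. If holes are read as distinct proof variables, they are first order proof terms in the sense of \cite{FK15}. A unifier of $E(\tau)$ supplies the instances of the axioms that are needed to type such a term.

\begin{definition}[Measurements]
Two programs have the same \emph{shape} if they become equal when all arguments of predicates are erased. A \emph{measurement} for $\Phi$ is a program $\Delta$ of the same shape. The program $\Phi\otimes\Delta$ is obtained by renaming their variables apart and concatenating corresponding argument lists. A query $A$ for $\Phi$ becomes $A[\underline y]$, with distinct fresh variables $\underline y$ as its extra arguments.

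We say that $\Delta$ is \emph{safe for} $\Phi$ if, for every atom $A$, the same sequences of choices give LP-Unif reductions from $A$ in $\Phi$ and from $A[\underline y]$ in $\Phi\otimes\Delta$. It is \emph{transparent} if it is safe for every program of its shape.
\end{definition}

\begin{proposition}\label{prop:skel}
$\Delta$ is safe for $\Phi$ iff every skeleton typable in $\Phi$ is typable in $\Delta$. It is transparent iff every skeleton is typable in $\Delta$.
\end{proposition}
\begin{proof}
A nonempty sequence of choices from $A$ builds a skeleton $\tau$. It is a reduction exactly when $E(\tau)$, together with the equation between $A$ and the head at the root, is unifiable. For $\Phi\otimes\Delta$ and $A[\underline y]$, this system splits into two parts with no common variables. One is the system for $\Phi$ and $A$. The other is $E(\tau)$ for $\Delta$, with bindings for the fresh $\underline y$. Every skeleton typable in $\Phi$ arises from a query whose arguments are distinct variables, so the first claim follows. For the second, note that every skeleton is typable in the program without arguments.
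\qed
\end{proof}

Transparency can depend on a fact about all proofs that no single clause displays.

\begin{example}
Consider the measurement
\[
\begin{array}{l}
\kappa_1:\ \Rightarrow P(s(x),x,y,y)\\
\kappa_2:\ P(x_0,x_1,y_0,y_1),P(x_1,x_2,y_1,y_2)\Rightarrow P(x_0,x_2,s(y_0),y_2)\\
\kappa_3:\ P(s(w),v,w,v)\Rightarrow Q.
\end{array}
\]
A skeleton for $P$ without holes, with $l$ leaves and $m$ inner nodes, has the most general conclusion $P(s^l(x),x,s^m(y),y)$. Clause $\kappa_3$ demands $l=m+1$. Every binary tree satisfies this, and holes only remove equations. So the measurement is transparent.
\end{example}

\section{Measurements with a Binary Function Symbol}\label{sec:binary}

\begin{theorem}[Undecidability]\label{thm:undec}
Over any signature containing a function symbol of arity at least two, transparency is $\Pi^0_1$-complete. This holds even if each clause has at most one premise and all its variables occur in its head.
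\end{theorem}
\begin{proof}
Membership in $\Pi^0_1$ follows from Proposition~\ref{prop:skel}. For hardness, let $(u_i,v_i)_{i\le n}$ be an instance of Post's correspondence problem over $\{a,b\}$ \cite{Post46}.

Write $\pair{t}{t'}$ for the given symbol, with fresh variables in any further arguments. For $p\in\{1,2\}^*$, let $p[t]$ be the term with $t$ at position $p$, the pairing symbol above it, and fresh variables off that path. Code a word $u$ as a position $\hat u$ by $\hat a=11$ and $\hat b=12$. The terms $t=\pair{z}{z}$ and $t'=\pair{z'}{\pair{z'}{z'}}$ do not unify. Take the clauses
\[
\begin{array}{l}
\kappa_i:\ M(x,y)\Rightarrow M(\hat u_i[x],\hat v_i[y])\\
\varphi_i:\ \Rightarrow M((\hat u_i2)[t],(\hat v_i2)[t'])\\
\rho:\ M(x,x)\Rightarrow S(x).
\end{array}
\]
A skeleton for $M$ is a chain. Let $u$ and $v$ be the concatenations of the $u_i$ and of the $v_i$ along it. The chain is typable. Its most general conclusion is $M(\hat u[x],\hat v[y])$ if it ends in a hole, and $M((\hat u2)[t],(\hat v2)[t'])$ otherwise. In both cases the two arguments have no variable in common. Applying $\rho$ requires them to unify.

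In the first case they always do. In the second, if $u\ne v$, then neither of $\hat u2$ and $\hat v2$ is a prefix of the other. Where these paths separate, each continues opposite a fresh variable, and the arguments unify. If $u=v$, they do not unify, since $t$ meets $t'$. Thus the measurement is transparent iff the instance has no solution.
\qed
\end{proof}

If two constants are available, they can serve as $t$ and $t'$. Then the premise of $\rho$ is the only atom with a repeated variable. This repetition cannot be removed. Call a measurement \emph{linear} if, in each clause, every variable occurs at most once in the head and at most once in the whole body. The realizability transformation is linear.

\begin{proposition}\label{prop:linear}
Transparency of linear measurements is decidable in polynomial time, over any signature.
\end{proposition}
\begin{proof}
The \emph{address} of a subterm occurrence in an atom lists the symbols and argument numbers above it, beginning with the predicate. A \emph{trace} of the atom is a word $uf$ such that the function symbol $f$ stands at address $u$. Whenever a variable has address $u$ in the head of a clause and address $v$ in a premise, introduce the prefix rewriting rule $uw\to vw$. Call $uf$ \emph{bad} if some head has a trace $ug$ with $g\ne f$.

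Suppose that a trace of a premise rewrites to a bad word. The clauses involved form a skeleton with one branch, whose equations force $f$ and $g$ into the same position. It is not typable.

Conversely, resolve an untypable skeleton from its root, starting from a query with distinct variables as arguments. By linearity, no goal repeats a variable, and a step does not instantiate the atoms that were not selected. Hence every trace of an atom in a goal is obtained by rewriting a trace of a premise. Two atoms with the same predicate, and without repeated or common variables, fail to unify only if they have different function symbols at some address. So a bad word is reached.

There are polynomially many initial and bad words, and reachability for prefix rewriting takes polynomial time \cite{BEM97}.
\qed
\end{proof}

\section{Monadic Measurements}\label{sec:monadic}

A program is \emph{monadic} if all its function symbols have arity at most one. Its predicates may have any arity. In this section we prove the following.

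\begin{theorem}[Decidability]\label{thm:main}
Given a monadic program $\Delta$ and a finite tree automaton for a set $L$ of skeletons, one can decide in elementary time whether every skeleton in $L$ is typable in $\Delta$. In particular, transparency of monadic measurements is decidable.
\end{theorem}

We first replace each occurrence of a constant $c$ by $c(z)$, with $z$ fresh. This preserves typability. In one direction, put one fixed variable under every $c$; in the other, erase everything under every $c$. So we may assume that all function symbols are unary. We identify them with distinct digits in $\{0,\dots,\beta-1\}$, where $\beta\ge2$.

\subsection{Unification as Integrality}

We turn $E(\tau)$ into a graph $G(\tau)$. Its vertices are the subterms of the arguments in each clause copy, with one vertex for each distinct subterm. There is an edge labelled $a$ from $a(t)$ to $t$, and an unlabelled edge between the two sides of each equation. A \emph{solution} assigns terms $\theta(u)$ to the vertices, so that $\theta(u)=a(\theta(v))$ for an $a$-edge from $u$ to $v$, and $\theta(u)=\theta(v)$ for an unlabelled edge. Solutions correspond to unifiers.

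A walk may use edges in either direction. We think of $a(t)$ as the numeral $t$ followed by the digit $a$, and give each step $e$ a \emph{height} $h(e)$ and an \emph{offset} $c(e)$:
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
\mbox{step} & h(e) & c(e)\\ \hline
\mbox{up from $t$ to $a(t)$} & 1 & a\\
\mbox{down from $a(t)$ to $t$} & -1 & -a/\beta\\
\mbox{along an unlabelled edge} & 0 & 0
\end{array}
\]
The step acts on $\Q$ by $x\mapsto\beta^{h(e)}x+c(e)$. A walk $\pi=e_1\cdots e_n$ therefore acts by $x\mapsto\beta^{h(\pi)}x+c(\pi)$, where
\begin{equation}\label{eq:offset}
h(\pi)=\sum_{i}h(e_i),\qquad
c(\pi)=\sum_{i}c(e_i)\,\beta^{h(e_{i+1}\cdots e_n)}.
\end{equation}
A \emph{route} is a nonempty walk that repeats no edge and no vertex, except that it may end where it starts. In that case it is \emph{closed}.

\begin{lemma}\label{lem:arith}
A skeleton $\tau$ is typable iff both of the following hold in $G(\tau)$:
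\begin{enumerate}
\item every closed route has height $0$;
\item every route of height $0$ has an integer offset.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ be a solution. The height of a walk is the difference between the lengths of the terms at its ends, which gives (1). Evaluate $\theta(u)$ to an integer $x_u$, reading variables as $0$ and $a(t)$ as $\beta t+a$. A walk $\pi$ from $u$ to $v$ sends $x_u$ to $x_v$. If its height is $0$, then $c(\pi)=x_v-x_u$. This gives (2).

Conversely, assume (1) and (2). A closed walk decomposes into closed routes and edges traversed forth and back, so it has height $0$. Hence there is an integer function $H$ on vertices such that each walk from $u$ to $v$ has height $H(v)-H(u)$. Write $u\approx v$ if $H(u)=H(v)$ and some walk from $u$ to $v$, possibly empty, visits no vertex below this level. This is an equivalence relation, and it relates the ends of each unlabelled edge. If $u\approx v$ and there are labelled edges from $u$ to $u'$ and from $v$ to $v'$, then $u'\approx v'$. Call $(u,v)$ a \emph{clash} if these two edges have different labels.

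If there is no clash, define a term for each class by induction on its level. A class with an outgoing $a$-edge gets $a(t)$, where $t$ is the term of the target class. Every other class gets a variable. This is a solution.

Otherwise choose a clash $(u,v)$ with $H(u)$ maximal, and let its labels be $a\ne b$. Each vertex has at most one outgoing labelled edge, so $u\ne v$. Take a route $\pi$ from $u$ to $v$ in the subgraph induced by the vertices of level at least $H(u)$. By maximality, the construction above solves this subgraph, and it assigns variables to $u$ and $v$. By the first paragraph, $c(\pi)=0$.

Now go up from $u'$ to $u$, follow $\pi$, and go down to $v'$. As $u'$ and $v'$ lie below all of $\pi$, this is a route. It acts by
\[
x\mapsto x+\frac{a-b}{\beta}.
\]
Since $0<|a-b|<\beta$, this contradicts (2).
\qed
\end{proof}

A clash requires a walk that \emph{never} goes below its starting level. Condition (2) only mentions the \emph{total} height of a route. This is what allows linear algebra to be used.

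\subsection{Integrality on Trees of Weight Zero}

Let $\Sigma$ be a finite ranked alphabet. A \emph{weighted tree automaton} \cite{BR82} consists of a space $V=\Q^d$ with $d\ge1$, a multilinear map $\mu_\sigma:V^m\to V$ for each $\sigma\in\Sigma$ of arity $m$, and a linear map $\lambda:V\to\Q$. Evaluating a tree $\tau$ gives a vector $\mu(\tau)$, and the automaton computes $f(\tau)=\lambda(\mu(\tau))$. Given $\omega:\Sigma\to\Z$, the \emph{weight} $\omega(\tau)$ is the sum of $\omega$ over the nodes of $\tau$. We write $|\tau|$ for the number of nodes. The \emph{depth} of a tree is the number of nodes on a longest branch.

\begin{theorem}\label{thm:int}
Given a weighted tree automaton computing $f$, and a map $\omega:\Sigma\to\Z$, one can decide in elementary time whether $f(\tau)\in\Z$ for every $\tau$ with $\omega(\tau)=0$.
\end{theorem}

We begin with the case where there is no condition on the weight. The argument is the classical one behind the Fatou property of $\Z$; see \cite{BR11}, and \cite{BCSW24} for an algorithm on words.

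\begin{lemma}\label{lem:fatou}
Let $K\ge1$ bound $|f|$ on trees of depth at most $2d$, and let $n=\lceil d\log_2(dK)\rceil+1$. If $f$ is integral on trees of depth at most $2d+n$, then it is integral on all trees.
\end{lemma}
\begin{proof}
The spans of $\{\mu(\tau):\tau\mbox{ has depth}\le i\}$ increase strictly with $i$ until they become constant. So the span $W$ of all $\mu(\tau)$ is reached at depth $d$. A context $C$ with one hole defines a linear functional on $W$, sending $\mu(\tau)$ to $f(C[\tau])$. By the same dimension argument, contexts with fewer than $d$ nodes above the hole span all these functionals. By multilinearity, their side subtrees can be taken of depth at most $d$. Choose such contexts $C_1,\dots,C_l$ whose functionals form a basis of this span. Then $l\le d$, and if $l=0$ then $f=0$.

Put $\psi(\tau)=(f(C_j[\tau]))_{j\le l}$. Let $\Lambda_i$ be the additive group generated by the $\psi(\tau)$ for $\tau$ of depth at most $i$. The hypothesis gives
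\[
\Lambda_d\subseteq\Lambda_{d+1}\subseteq\dots\subseteq\Lambda_{d+n}\subseteq\Z^l.
\]
The group $\Lambda_d$ contains $l$ independent vectors with entries bounded by $K$. Its index is therefore at most $l!\,K^l\le(dK)^d<2^n$. A strict inclusion at least halves the index, so $\Lambda_i=\Lambda_{i+1}$ for some $i$ with $d\le i<d+n$.

Let $\tau$ have depth greater than $i$, and write $\tau=C[\tau']$ with $\tau'$ of depth $i+1$. Then $\psi(\tau')=\sum_j m_j\psi(\tau_j)$ for integers $m_j$ and trees $\tau_j$ of depth at most $i$. By the choice of the basis, $f(\tau)=\sum_j m_jf(C[\tau_j])$. Each $C[\tau_j]$ has fewer nodes whose subtree has depth greater than $i$. Induction on the number of such nodes completes the proof.
\qed
\end{proof}

The words of weight zero form a context-free language, so on words the condition on the weight can be removed by parsing. To use this, we show that it suffices to test trees that are close to words. Let $r\ge1$ bound the arities in $\Sigma$, and put $N=(r+1)^d$.

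\begin{definition}[Thin Trees]
Let $b(\tau)$ be the largest number of pairwise disjoint subtrees of $\tau$ that each have at least $N$ nodes. The tree $\tau$ is \emph{thin} if $b(\tau)\le d$.
\end{definition}

The next proof uses a Capelli identity, in the manner of the rearrangement arguments for algebras with polynomial identities \cite{KR05}. The statement is a linear analogue of the reduction to derivation trees of bounded dimension in a proof of Parikh's theorem \cite{EGKL11}.

\begin{lemma}\label{lem:thin}
For every tree $\tau$, the value $f(\tau)$ is an integer linear combination of values of $f$ on thin trees with the same multiset of symbols as $\tau$.
\end{lemma}
\begin{proof}
The \emph{profile} of a tree is the list of the sizes of its subtrees, in preorder. Only finitely many trees have a given multiset of symbols. We use downward induction on their profiles, ordered lexicographically.

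Suppose that $\tau$ is not thin, and take $d+1$ disjoint subtrees of size at least $N$, numbered $0,\dots,d$ from left to right. In a tree of size at least $M\ge1$, a minimal subtree of size at least $M$ has size at most $1+r(M-1)\le rM$. So the $i$-th subtree contains a subtree $\tau_i$ with $(r+1)^i\le|\tau_i|\le r(r+1)^i$. Thus
\[
\tau=C[\tau_0,\dots,\tau_d],\qquad |\tau_0|<\dots<|\tau_d|,
\]
with the holes of $C$ numbered from left to right. The context $C$ defines a multilinear form on $V^{d+1}$. An alternating form in $d+1$ vectors of a space of dimension $d$ is zero. Hence
\[
\sum_{p}\mathrm{sgn}(p)\,f(C[\tau_{p(0)},\dots,\tau_{p(d)}])=0,
\]
where $p$ ranges over the permutations of $\{0,\dots,d\}$. This expresses $f(\tau)$, with coefficients $\pm1$, through the trees with $p\ne\mathrm{id}$. They have the same symbols as $\tau$. It remains to check that their profiles are larger.

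Let $i$ be the least index moved by $p$, so that $p(i)>i$. Consider a node before the $i$-th hole in preorder. If it is not above that hole, its subtree is unchanged. If it is, the holes below it form an interval containing $i$, which ends at some $j$. The holes before $i$ keep their contents. The holes $i,\dots,j$ receive distinct members of $\tau_i,\dots,\tau_d$, and they previously held the smallest ones. So the size at this node does not decrease. At the $i$-th hole the size strictly increases. Therefore the profile increases.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:int}]
Trees with the same multiset of symbols have the same weight. By Lemma~\ref{lem:thin}, it suffices to test integrality on any set of trees of weight zero that includes the thin ones. We construct an automaton whose values, apart possibly from $0$, are exactly the values of $f$ on such a set.

\smallskip\noindent\textit{From thin trees to words.}
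Build a list of trees, starting from the empty list, by instructions $(\sigma,i)$. If $\sigma$ has arity $m$, this instruction replaces the $m$ trees following the first $i$ by the single tree with root $\sigma$ and these children. For $m=0$ it inserts a leaf.

Every tree $\tau$ can be built with lists of length at most $N+r\,b(\tau)$. We show this by induction on $|\tau|$. It is clear if $|\tau|<N$. Otherwise $b(\tau)\ge1$, and the values of $b$ on the children sum to at most $b(\tau)$. First build a child on which $b$ is largest. Every other child has $b\le b(\tau)-1$, and it is built in its proper place beside at most $r-1$ finished siblings. This respects the bound. So length $k=N+rd$ suffices for all thin trees.

Let $U=\bigoplus_{j=0}^kV^{\otimes j}$. For $i\le k$, the instruction $(\sigma,i)$ acts linearly on $U$ by applying $\mu_\sigma$ to the tensor factors $i+1,\dots,i+m$. It acts as zero on a summand that has too few factors, or where the result would have more than $k$. Give this instruction the weight $\omega(\sigma)$. For a word $w$ of instructions, apply $w$ to $1\in V^{\otimes0}$, project to $V^{\otimes1}$, and apply $\lambda$. Call the result $g(w)$. Either $g(w)=0$, or $w$ builds a single tree $\tau$ with $g(w)=f(\tau)$ and $\omega(w)=\omega(\tau)$. Every thin tree $\tau$ is built by some $w$ satisfying these two equalities.

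\smallskip\noindent\textit{Parsing the words of weight zero.}
Let $J\ge1$ bound the absolute weights of instructions, and call a word \emph{light} if its weight lies in $[-J,J]$. A light word of length at least two splits into two nonempty light words. Indeed, by symmetry let its weight be $T\ge0$. We need a nonempty proper prefix with weight in $[T-J,J]$. The longest proper prefix has weight at least $T-J$, so take the shortest nonempty prefix with this property. If it is a single instruction, its weight is at most $J$. Otherwise its weight is less than $(T-J)+J\le J$.

Now consider binary trees with instructions at their leaves. We evaluate them in $\bigoplus_{|j|\le J}\mathrm{End}(U)$. A leaf gives the action of its instruction, in the summand indexed by its weight. A binary node sends $X$ in summand $i$ and $Y$ in summand $j$ to $Y\circ X$ in summand $i+j$, or to zero if $|i+j|>J$. This extends to a bilinear map. The output takes the operator in summand $0$, applies it to $1$, projects to $V^{\otimes1}$, and applies $\lambda$.

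Every value of this automaton is $0$ or $g(w)$ for a word $w$ of weight zero. By the splitting property, $g(w)$ occurs for every nonempty word of weight zero. So this is the required automaton, and Lemma~\ref{lem:fatou} reduces its integrality to a finite test. The whole construction uses a fixed number of exponentials.
\qed
\end{proof}

\subsection{The Decision Procedure}

\begin{proof}[of Theorem~\ref{thm:main}]
Assign each labelled edge of $G(\tau)$ to the node whose clause contains it, and each unlabelled edge to the node whose premise it concerns. A node then owns boundedly many vertices and edges. A route uses each edge at most once. It can therefore be recorded by \emph{marks} from a finite alphabet: each node states which of its edges are used, in which directions, and which of them, if any, is the first step. Let $\omega$ count the upward steps minus the downward steps marked at a node. The weight of a marked skeleton is the height of its route.

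A \emph{doubly marked} skeleton also selects one step and flags exactly the later steps. That marks describe a route or a closed route, and that the flags are correct, are MSO properties of the graph, with quantification over sets of edges. Their formulas do not depend on $\Delta$. Each vertex or edge is a tree node together with an index from a finite set, and incidence can be read from the labels of adjacent nodes. So these properties become MSO properties of the tree, with a number of quantifier alternations independent of $\Delta$. By \cite{TW68}, we obtain complete deterministic bottom-up automata for them in elementary time. We let these automata also check that the underlying skeleton belongs to $L$.

Let $S$ be the set of states and $\delta$ the transition function of the automaton for doubly marked skeletons. For a doubly marked label $\sigma'$, let $w(\sigma')$ be the product of $\beta^{h(e)}$ over its flagged steps $e$, multiplied by $c(e_0)$ if it owns the selected step $e_0$. On the space with basis $(v_q)_{q\in S}$, define for each marked label $\sigma$
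\[
\mu_\sigma(v_{q_1},\dots,v_{q_m})=
\sum_{\sigma'\text{ extending }\sigma}w(\sigma')\,v_{\delta(\sigma',q_1,\dots,q_m)}.
\]
Let $\lambda$ add the coordinates of the accepting states. The resulting function $f$ sums the product of the local factors over all accepted extensions of a marked tree. There is one extension for each step of the route. By (\ref{eq:offset}), the value of $f$ is $c(\pi)$ on a skeleton in $L$ marked with a route $\pi$. On all other trees it is $0$. Theorem~\ref{thm:int} now decides whether condition (2) of Lemma~\ref{lem:arith} holds throughout $L$.

For condition (1), use the automaton for closed routes with the local factors $\beta^{\omega(\sigma)}$. It computes $\beta^{h(\pi)}$ on closed routes and $0$ elsewhere. Reversing a route negates its height. So all these values are integers iff all closed routes have height $0$, and Lemma~\ref{lem:fatou} decides this.

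Finally, the set of all skeletons is regular. The claim about transparency follows from Proposition~\ref{prop:skel}.
\qed
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Measurements for Structural Resolution}

Theorem~\ref{thm:main} can also test a measurement against a particular program, provided that the typable skeletons of that program form a regular set. This covers the graph connectivity program that serves as the running example of \cite{FK15}.

\begin{corollary}
If the only function symbols of $\Phi$ are constants and $\Delta$ is monadic, it is decidable whether $\Delta$ is safe for $\Phi$.
\end{corollary}
\begin{proof}
Up to renaming there are finitely many atoms over the symbols of $\Phi$. A bottom-up automaton can thus compute the most general conclusion of a skeleton, or detect that it is untypable. Apply Proposition~\ref{prop:skel} and Theorem~\ref{thm:main}.
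\qed
\end{proof}

The corollary does not extend to monadic $\Phi$. Let $\Phi$ simulate a two-counter machine, with a start clause, one premise in each transition clause, and a halting fact. Let $\Delta$ pass the constant $0$ down from the start clause and demand $1$ in the halting fact. Then $\Delta$ is safe for $\Phi$ iff the machine does not halt.

The realizability transformation has two further properties that structural resolution needs \cite{FK15}. Its result is \emph{non-overlapping}: heads of distinct clauses have no common instance. It is also \emph{productive}: every reduction by term-matching is finite. Here a term-matching step replaces an instance of a head by the corresponding instance of the body, with fresh variables for those that occur only in the body. Under a mild hypothesis, productivity follows from the other two properties.

\begin{proposition}\label{prop:prod}
Suppose that no predicate of $\Delta$ is defined by exactly one clause. If $\Delta$ is transparent and non-overlapping, then $\Phi\otimes\Delta$ is productive and non-overlapping for every $\Phi$ of its shape.
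\end{proposition}
\begin{proof}
Overlaps and term-matching reductions of $\Phi\otimes\Delta$ project to $\Delta$, so it suffices to show that $\Delta$ is productive. Otherwise K\"onig's lemma gives atoms $A_0,A_1,\dots$, where $A_{n+1}$ is a premise obtained by matching a head $C_n$ with $A_n$. Make the same choices by LP-Unif, from a query with distinct variables as arguments. After $n$ steps, let $H_n$ be the instantiated query and $G_n$ the next selected atom.

A matching step is a unification step that leaves the variables of the goal alone. By uniqueness of most general unifiers, we may assume that $A_0=\theta_nH_n$ and $A_n=\theta_nG_n$, where $\theta_n$ acts only on variables of $H_n$, and the other variables of $G_n$ do not occur in $A_0$.

Each $H_{n+1}$ is an instance of $H_n$, and $A_0$ has finitely many generalisations up to renaming. So for some $n$, the most general unifier $\gamma$ of $G_n$ and $C_n$ merely renames the variables of $H_n$. Since $\theta_nG_n$ is an instance of $C_n$, the substitution $\theta_n$ factors through $\gamma$ on the variables of $H_n$ and $G_n$. It follows that $\gamma$ sends the other variables of $G_n$ to distinct variables outside $\gamma H_n$. Thus $\gamma G_n$ is a variant of $G_n$, and $G_n$ is an instance of $C_n$.

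By transparency, $G_n$ also unifies with the head of a second clause for its predicate. That head overlaps $C_n$, a contradiction.
\qed
\end{proof}

So for monadic or linear measurements in which no predicate has exactly one clause, one can decide whether all three guarantees of the realizability transformation hold. The hypothesis is needed in Proposition~\ref{prop:prod}, as the single clause $P(x)\Rightarrow P(x)$ shows.

\subsection{Typed Logic Programs}

In a polymorphically typed logic program, each clause has a computable most general type. Replacing the arguments of each clause by their types gives a program whose function symbols are the type constructors. \emph{Type unifiability} \cite[\S 4]{DS01} asks that the equations of every skeleton of this program be unifiable. It is a sufficient condition for subject reduction.

\begin{corollary}
Type unifiability is undecidable, already with one binary type constructor. It is decidable if all type constructors have arity at most one, whatever the arities of the function symbols.
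\end{corollary}
\begin{proof}
The second claim is an instance of Theorem~\ref{thm:main}. For the first, take the programs of Theorem~\ref{thm:undec} over a binary symbol. Declare it with the type $\alpha_1\times\alpha_2\to\mathrm{Pair}(\alpha_1,\alpha_2)$, and declare each predicate with distinct type variables. The most general type of each clause is then a copy of that clause.
\qed
\end{proof}

\subsection{Well-Bracketed Languages}

The \emph{Dyck language} over bracket pairs $a,\bar a$ consists of the words that reduce to the empty word by deleting factors $a\bar a$. In a \emph{multiple context-free grammar} \cite{SMFK91}, each nonterminal derives tuples of words of a fixed dimension, and the start symbol $S$ has dimension one. A rule has the form
\[
A(\alpha_1,\dots,\alpha_k)\leftarrow B_1(\underline x_1),\dots,B_m(\underline x_m).
\]
The variables on the right are distinct, and the $\alpha_i$ are words over these variables and the terminals. One may assume that each variable occurs exactly once on the left \cite{SMFK91}.

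\begin{corollary}\label{cor:dyck}
It is decidable whether the language of a multiple context-free grammar is contained in the Dyck language over a given finite set of bracket pairs.
\end{corollary}
\begin{proof}
We describe each word by the contents of a stack before and after it is read. A nonterminal of dimension $k$ becomes a predicate with $k$ pairs of arguments, and each rule becomes a clause. For a component $\alpha_i=s_1\cdots s_n$, take fresh variables $z_0,\dots,z_n$, and make $(z_0,z_n)$ the $i$-th pair of the head. If $s_j$ is a variable, put $(z_{j-1},z_j)$ in its place in the body. If $s_j=a$, add the premise $\mathrm{Push}_a(z_{j-1},z_j)$. If $s_j=\bar a$, add $\mathrm{Push}_a(z_j,z_{j-1})$. Finally, add the clauses
\[
\Rightarrow\mathrm{Push}_a(x,a(x))\qquad\mbox{and}\qquad
S(\mathrm{Nil},\mathrm{Nil})\Rightarrow\mathrm{Go}.
\]
This program is monadic. Its skeletons for $\mathrm{Go}$ without holes form a regular set, and they correspond to the derivation trees of the grammar. Such a skeleton is typable iff its word, read as pushes and pops, leads from the empty stack to the empty stack. These are the Dyck words. Apply Theorem~\ref{thm:main}.
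\qed
\end{proof}

\section{Conclusions and Future Work}

We have shown that transparency of measurements is decidable over a signature exactly when all its function symbols have arity at most one. The two measurements compared in \cite{FK15} lie in two different decidable classes: the realizability transformation is linear, and the counter is monadic. Combining the branching terms of the first with the shared variables of the second gives undecidability.

Two questions remain. Our procedure is elementary, but we have not determined the exact complexity of the monadic problem. Also, Lemma~\ref{lem:arith} relies on the occurs check, which excludes closed routes of nonzero height. Coinductive resolution admits infinite terms, where such routes describe periodic words. We do not know whether monadic transparency is decidable in that setting.

\end{document}
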